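# MAXIMUM A-POSTERIORI ESTIMATION OF ELLIPTIC GAUSSIAN FIELDS - A SHORT PROOF BY GAUSSIAN COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian field $u$ solves a coercive elliptic Dirichlet problem of order $2k>d/2$, driven by white noise on a smooth bounded domain in $\mathbf R^d$. One observes $h(u)$ in independent white noise, where $h\in C^{2k+1}$ has bounded derivatives of orders $1,\dots,2k+1$. A short proof is given of the theorem of Dembo and Zeitouni for this model: for almost every observation, the conditional Onsager-Machlup functional exists, attains its maximum, and its maximizers solve a stochastic boundary value problem. The functional is obtained at all points of the Cameron-Martin space at once, from a single Gaussian comparison estimate.

AMS Subject Classification: Primary 60G60, 60G15. Secondary 60H15, 93E10.

KEYWORDS: Onsager-Machlup Functional, MAP Estimation, Small Balls, Sudakov-Fernique Inequality.

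## 1. INTRODUCTION

This note concerns the estimation problem studied by Dembo and Zeitouni [7]. On a bounded domain $D\subset\mathbf R^d$, a field $u$ is generated by

$$Pu=n\ \text{ in } D,\qquad P_\partial u=0\ \text{ on }\partial D, \tag{1.1}$$

where $P$ is elliptic of order $2k>d/2$ and $P_\partial$ gives the Dirichlet data. The observation is

$$\dot y=h(u)+\tilde n, \tag{1.2}$$

with $n,\tilde n$ independent white noises. Their prototype is $P=\Delta-\alpha^2$ on the unit square, with $h(t)=t$.

With $\|\cdot\|$ the sup norm, the conditional Onsager-Machlup functional is

$$J_y(\phi)=\lim_{\varepsilon\to0}\frac{\Pr(\|u-\phi\|<\varepsilon\mid y)}{\Pr(\|u\|<\varepsilon)} . \tag{1.3}$$

Let $H$ be the space of $W^{2k,2}(D)$ functions with zero Dirichlet data. The main theorem of [7] has three parts (Corollary 4.1 and Theorems 4.2, 4.3 there). We prove it in the following form. Under the hypotheses of [7], listed as (A1) and (A2) below, for almost every $y$:

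**(a)** The limit (1.3) exists for every $\phi\in H$ and equals $Z(y)^{-1}\exp\hat J_y(\phi)$, where $Z(y)$ is the constant in Bayes' formula and

$$\hat J_y(\phi)=\langle\dot y,h(\phi)\rangle-\tfrac12\|h(\phi)\|_2^2-\tfrac12\|P\phi\|_2^2. \tag{1.4}$$

**(b)** $\hat J_y$ has a maximizer $\hat\phi$ in $H$, which is unique if $h$ is affine.

**(c)** Every maximizer is a weak solution of

$$P^*P\hat\phi=-h'(\hat\phi)h(\hat\phi)+h'(\hat\phi)\circ\dot y,\qquad P_\partial\hat\phi=0,\quad P^*_\partial P\hat\phi=0, \tag{1.5}$$

where $\circ$ denotes the Ogawa integral.

In [7], (a) is stated for a subclass $\mathcal L$ of $H$, with the factor $Z(y)$ suppressed, and (c) is stated for $k>d/2$.

When there is no observation, (a) is a case of a theorem of Borell [4]; see also [3, Corollary 4.7.8] and, for Brownian motion, [14]. We reproduce the standard short argument and claim nothing new for it. The limit passes easily to any posterior whose log-likelihood is continuous in the norm defining the balls. This is the setting of [6], [8], [10, Proposition 2.6] and [11, Lemma 4.3]. Those results do not cover (1.2): even for $h(t)=t$, continuity would force white noise to be a finite measure. Almost sure existence of a maximizer for functionals like (1.4) is proved by entropy methods in [13, Theorem 2], which treats the MAP interpretation as formal.

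The difficulty in (a) is that the centre $\hat\phi$ depends on $y$, so one null set must serve for all centres. The route in [7], the only one we know of for this model, uses spectral expansions of $P$, an auxiliary stochastic PDE, Ogawa integrals for random centres, and a mollification of the likelihood. Its last step is a moment bound for a fixed centre and radius, which by itself does not give a common null set.

We use none of these devices. Instead we take the supremum over the centre *before* averaging over the ball. The map $\phi\mapsto h(\phi+v)-h(\phi)$ is Lipschitz in $L^2$ with constant $O(\|v\|)$, however rough $v$ is. Gaussian comparison therefore makes the likelihood increment $O(\|v\|)$, uniformly over bounded sets of centres. The same estimate gives the coercivity needed for (b), and (c) follows by differentiation.

Section 2 sets up the model and proves two Gaussian estimates. Section 3 treats the prior, and Section 4 proves (a)-(c). The lemma on the likelihood, which is the new step, is proved in the appendix.

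## 2. Model and Gaussian Estimates

Let $D$ be bounded and open, with smooth boundary. We assume throughout:

**(A1)** $P$ is strongly elliptic of order $2k>d/2$, with coefficients smooth on $\bar D$, and $|(P\phi,\phi)|\ge c_0\|\phi\|_{k,2}^2$ on $C_0^\infty(D)$ for some $c_0>0$.

**(A2)** $h\in C^{2k+1}(\mathbf R)$, and its derivatives of orders $1,\dots,2k+1$ are bounded.

Here $(\cdot,\cdot)$ is the inner product of $L^2=L^2(D)$. Put $W=W^{2k,2}(D)$ and $H=W\cap W_0^{k,2}(D)$. The letter $C$ denotes deterministic constants.

By the Lax-Milgram lemma and elliptic regularity [2, §§8-9], $P$ and $P^*$ are isomorphisms from $H$ onto $L^2$. We write $G=P^{-1}$ and $\|\phi\|_H=\|P\phi\|_2$. Apart from the Sobolev embeddings, this is the only consequence of (A1) that we need. It also holds for the prototype on the square, by sine series, so that case is covered too.

Since $2k>d/2$, $W$ embeds in $C^{2\beta}(\bar D)$ for some $\beta\in(0,\frac12)$, hence compactly in $C(\bar D)$. Moreover, derivatives of order $j\le 2k$ of elements of $W$ lie in $L^{4k/j}$. The product and chain rules and Hölder's inequality then give

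$$\|\phi\psi\|_W\le C\|\phi\|_W\|\psi\|_W,\qquad \|h(\phi)\|_W+\|h'(\phi)\|_W\le C(1+\|\phi\|_W)^{2k}. \tag{2.1}$$

**White noise.** Let $W'\supset L^2$ be the dual of $W$, with pairing $\langle\cdot,\cdot\rangle$. For orthonormal bases $(e_i)$ of $L^2$ and $(w_j)$ of $W$,

$$\sum_i\|e_i\|_{W'}^2=\int_D\sum_jw_j(x)^2\,dx<\infty,$$

because the integrand is the squared $W'$ norm of evaluation at $x$. Hence, for a white noise $\xi$, the Gaussian sums

$$\xi_N=\sum_{i\le N}\xi(e_i)e_i\ \text{ converge in } W',\ \text{ a.s. and in every } L^q(\Omega;W'),\ q<\infty. \tag{2.2}$$

The limit, again written $\xi$, satisfies $\langle\xi,w\rangle=\xi(w)$ a.s. for each $w\in W$. It therefore does not depend on the basis. Unless stated otherwise, $(e_i)$ is a fixed basis in $C_0^\infty(D)$.

We use four classical facts.

**(G1)** *Cameron-Martin* [3, Corollary 2.4.3]. For $f\in L^2$, the law of $\xi+f$ has density $\exp(\xi(f)-\frac12\|f\|_2^2)$ with respect to that of $\xi$.

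**(G2)** *Anderson* [3, Theorem 2.8.10]. A centred Gaussian measure on a separable Banach space gives a ball about $0$ at least as much mass as any translate of that ball.

**(G3)** *Sudakov-Fernique* [1, Theorem 2.2.3]. If $X,Y$ are a.s. bounded centred Gaussian processes on a countable set and $E(X_s-X_t)^2\le E(Y_s-Y_t)^2$ for all $s,t$, then $E\sup X\le E\sup Y$.

**(G4)** *Concentration* [5, Theorem 5.5]. If $V$ is a $\sigma$-Lipschitz function of a standard Gaussian vector in $\mathbf R^N$, then $Ee^V\le\exp(EV+\sigma^2/2)$.

**The field.** Write $Gf(x)=(g_x,f)$ with $g_x\in L^2$, and set $u(x)=n(g_x)$. Since $\|g_x-g_{x'}\|_2\le C|x-x'|^{2\beta}$, Kolmogorov's criterion gives a $\beta$-Hölder version of $u$. We have $(u,f)=n(G^*f)$, and so

$$(u,P^*g)=n(g)\quad\text{a.s., for each } g\in H. \tag{2.3}$$

This is the meaning of (1.1). It determines $u$, because $P^*H=L^2$.

Let $\mu$ be the law of $u$ on $C(\bar D)$, and $B_\varepsilon=\{v:\|v\|<\varepsilon\}$. Shifting $n$ by $P\phi$ shifts $u$ by $\phi$. Thus (G1) gives, for $\phi\in H$ and Borel $\Psi\ge0$,

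$$\int\Psi\,d\mu=e^{-\|\phi\|_H^2/2}\,E\big[\Psi(\phi+u)\,e^{-n(P\phi)}\big]. \tag{2.4}$$

**The observation.** We read (1.2) in $W'$. Observing $\dot y$ is equivalent to observing its primitive $y$. With $\dot y_N=\sum_{i\le N}\dot y(e_i)e_i$, define the jointly measurable log-likelihood

$$\Phi(v)=\limsup_N\,(\dot y_N,h(v))-\tfrac12\|h(v)\|_2^2,\qquad v\in C(\bar D).$$

By (G1), given $u=v$, the law of $\dot y$ has density $e^{\Phi(v)}$ with respect to that of white noise. So the law of $\dot y$ is absolutely continuous with respect to that of white noise, and Bayes' formula reads

$$\Pr(u\in dv\mid y)=Z(y)^{-1}e^{\Phi(v)}\mu(dv),\qquad Z(y)=\int e^\Phi d\mu\in(0,\infty)\ \text{ a.s.} \tag{2.5}$$

By (2.1) and (2.2), almost surely, for all $\phi\in H$ at once, the $\limsup$ in $\Phi(\phi)$ is a limit and equals $\langle\dot y,h(\phi)\rangle$. In particular $\hat J_y(\phi)=\Phi(\phi)-\frac12\|\phi\|_H^2$.

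The first of our two estimates is the standard covering bound for small balls (compare [9]).

**Lemma 2.1.** *There is $p<\infty$ such that $\mu(B_\varepsilon)\ge\exp(-C\varepsilon^{-p})$ for $0<\varepsilon\le1$.*

**Proof.** Choose $A\ge1$ so that the set $\mathcal K$ of functions with sup norm and $\beta$-Hölder constant at most $A$ has $\mu(\mathcal K)\ge\frac12$. Take an $(\varepsilon/4A)^{1/\beta}$-net of $\bar D$ with $m\le C\varepsilon^{-d/\beta}$ points. Round the values of $v\in\mathcal K$ on the net down to multiples of $\varepsilon/4$. There are at most $(8A/\varepsilon+2)^m$ outcomes, and two functions with the same outcome differ by at most $3\varepsilon/4$. So this many translates of $B_\varepsilon$ cover $\mathcal K$. By (G2), $\frac12\le(8A/\varepsilon+2)^m\mu(B_\varepsilon)$, and $p=1+d/\beta$ will do. ∎

The second is a form of the Gaussian contraction principle (compare [12, Chapter 3]). Put $K_R=\{\phi\in H:\|\phi\|_H\le R\}$.

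**Lemma 2.2.** *Let $R\ge1$ and $a>0$. Let $F:K_R\to L^2$ be deterministic, with $\|F(0)\|_2\le a$ and $\|F(\phi)-F(\psi)\|_2\le a\|\phi-\psi\|_2$. Then, for a white noise $\xi$,*

$$S=\sup_N\sup_{\phi\in K_R}|(\xi_N,F(\phi))|\qquad\text{satisfies}\qquad E\,e^{S/(aR)}\le C_0,$$

*where $C_0$ depends only on $P$ and $D$.*

**Proof.** Replacing $F$ by $F(R\,\cdot)/(aR)$, we may take $a=R=1$. Then $\|F\|_2\le\sigma:=1+\|G\|_{L^2\to L^2}$ on $K_1$. By continuity, suprema over $K_1$ may be taken over a countable dense subset.

The increments of $(\xi_N,F(\phi))$ have variance at most $\|\phi-\psi\|_2^2$, which is the variance of the increments of $\langle\xi,\phi\rangle$. By (G3), $V_N=\sup_{K_1}(\xi_N,F(\phi))$ satisfies

$$EV_N\le\kappa:=E\sup_{K_1}\langle\xi,\phi\rangle\le C\,E\|\xi\|_{W'}<\infty .$$

Also $V_N$ is a $\sigma$-Lipschitz function of $\xi(e_1),\dots,\xi(e_N)$. Applying (G4) for $F$ and for $-F$, we find that $S_N=\sup_{K_1}|(\xi_N,F(\phi))|$ has $Ee^{S_N}\le2e^{\kappa+\sigma^2/2}$.

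Finally, $e^{S_N/2}$ is a convex function of the martingale $\xi_N$, hence a submartingale. Doob's $L^2$ inequality gives $Ee^S\le8e^{\kappa+\sigma^2/2}$. ∎

## 3. Prior Density - Borell's Argument

Let $E_\varepsilon$ denote expectation over $n$, conditioned on $\|u\|<\varepsilon$. Any dependence of the integrand on $y$ is held fixed.

**Theorem 3.1** (Borell). *Assume (A1). For every $f\in L^2$ and every $\phi\in H$, as $\varepsilon\to0$,*

$$E_\varepsilon e^{n(f)}\to1,\qquad \frac{\mu(\phi+B_\varepsilon)}{\mu(B_\varepsilon)}\to e^{-\|P\phi\|_2^2/2}.$$

**Proof.** By (2.4), the ratio equals $e^{-\|P\phi\|_2^2/2}E_\varepsilon e^{-n(P\phi)}$, so it suffices to prove the first limit. By (G2) the ratio is at most $1$. Since $PH=L^2$, this says

$$E_\varepsilon e^{n(f)}\le e^{\|f\|_2^2/2}\qquad\text{for all } f\in L^2 .$$

For $g\in C_0^\infty(D)$, (2.3) gives $|n(g)|\le\varepsilon\|P^*g\|_{L^1}$ on the conditioning event. Using the symmetry $n\to-n$, and then the last bound for $f-g$,

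$$1\le E_\varepsilon\cosh n(f)=E_\varepsilon e^{n(f)}\le\exp\big(\varepsilon\|P^*g\|_{L^1}+\tfrac12\|f-g\|_2^2\big).$$

Let $\varepsilon\to0$, and then $g\to f$ in $L^2$. ∎

No $\phi\in H$ is excluded, so the theorem applies pathwise to any random centre in $H$ that is independent of $n$. It thus contains Theorems 3.1 and 3.2 of [7].

## 4. MAP Estimator

Assumptions (A1) and (A2) are in force in this section. A *MAP estimator* is a maximizer of $J_y$ over $H$.

The following lemma, proved in the appendix, takes the place of continuity of the likelihood.

**Lemma 4.1.** *For almost every $y$, simultaneously for all $\phi\in H$,*

$$E_\varepsilon\exp\big(2\,|\Phi(\phi+u)-\Phi(\phi)|\big)\to1\qquad\text{as }\varepsilon\to0 .$$

**Theorem 4.1.** *For almost every $y$, the limit (1.3) exists for all $\phi\in H$, and $J_y(\phi)=Z(y)^{-1}\exp\hat J_y(\phi)$.*

**Proof.** Fix $y$ for which (2.5) and Lemma 4.1 hold, and then any $\phi\in H$. Put $Y=\Phi(\phi+u)-\Phi(\phi)$. By (2.5) and (2.4), the ratio in (1.3) equals

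$$Z(y)^{-1}e^{\hat J_y(\phi)}\,E_\varepsilon\big[e^Ye^{-n(P\phi)}\big].$$

Since $(e^Y-1)^2\le e^{2|Y|}-1$, the Cauchy-Schwarz inequality gives

$$\big|E_\varepsilon\big[(e^Y-1)e^{-n(P\phi)}\big]\big|^2\le\big(E_\varepsilon e^{2|Y|}-1\big)\,E_\varepsilon e^{-2n(P\phi)} .$$

The right side tends to $0$ by Lemma 4.1 and Theorem 3.1. As $E_\varepsilon e^{-n(P\phi)}\to1$, the result follows. ∎

Existence is proved by the direct method, as in [7]. Coercivity comes from Lemma 2.2 and the dyadic slicing familiar from M-estimation (compare [13]).

**Theorem 4.2.** *Almost surely, $\hat J_y$ attains its maximum on $H$. All maximizers satisfy $\|\hat\phi\|_H\le\rho$, for a random variable $\rho$ with finite moments of all orders. If $h$ is affine, the maximizer is unique.*

**Proof.** Put $\Gamma_j=\sup_{\phi\in K_{2^j}}|\langle\tilde n,h(\phi)-h(0)\rangle|$. Lemma 2.2 with $F(\phi)=h(\phi)-h(0)$ gives $\|\Gamma_j\|_{L^q(\Omega)}\le C_q2^j$ for every $q<\infty$. Hence $\Gamma=\sum_{j\ge0}2^{-3j/2}\Gamma_j$ has all moments. Using the least $j\ge0$ with $2^j\ge\|\phi\|_H$, we get

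$$|\langle\tilde n,h(\phi)-h(0)\rangle|\le3\Gamma(1+\|\phi\|_H)^{3/2}\qquad\text{for all }\phi\in H .$$

Substituting (1.2) in (1.4) and completing the square,

$$\hat J_y(\phi)-\hat J_y(0)\le3\Gamma(1+\|\phi\|_H)^{3/2}+\tfrac12\|h(u)-h(0)\|_2^2-\tfrac12\|\phi\|_H^2 .$$

So $\hat J_y(\phi)\ge\hat J_y(0)$ forces $\|\phi\|_H\le\rho:=C(1+\Gamma^2+\|u\|_2)$, and $\rho$ has all moments.

A maximizing sequence therefore has a subsequence $\phi_m$ converging weakly in $H$, hence uniformly, to some $\hat\phi$. The functions $h(\phi_m)$ converge uniformly to $h(\hat\phi)$. They are bounded in $W$ by (2.1), so they also converge weakly in $W$. Thus $\Phi(\phi_m)\to\Phi(\hat\phi)$, while $\|\hat\phi\|_H\le\liminf\|\phi_m\|_H$. It follows that $\hat\phi$ is a maximizer.

If $h$ is affine, $\hat J_y$ is strictly concave, which gives uniqueness. ∎

**Theorem 4.3.** *Almost surely, every maximizer $\hat\phi$ satisfies*

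$$(P\hat\phi,Pg)=-(h'(\hat\phi)h(\hat\phi),g)+\langle\dot y,h'(\hat\phi)g\rangle\qquad\text{for all } g\in H. \tag{4.1}$$

*The last term is an Ogawa integral: for any measurable choice of $\hat\phi$, any $g\in H$ and any orthonormal basis $(e_i)$ of $L^2$, the series $\sum_i(h'(\hat\phi)g,e_i)\,\dot y(e_i)$ converges to it a.s. and in $L^2(\Omega)$.*

Equation (4.1) is the weak form of (1.5). The condition $P_\partial\hat\phi=0$ is membership in $H$. The condition $P_\partial^*P\hat\phi=0$ is the natural boundary condition given by Green's formula, since the normal derivatives of $g$ of orders $k,\dots,2k-1$ are unconstrained.

**Proof.** For $0<|t|\le1$, the quotients

$$\frac{h(\hat\phi+tg)-h(\hat\phi)}{t}=\int_0^1h'(\hat\phi+stg)\,g\,ds$$

are bounded in $W$ by (2.1). As $t\to0$ they converge to $h'(\hat\phi)g$ uniformly, hence weakly in $W$. So $t\mapsto\hat J_y(\hat\phi+tg)$ is differentiable at $0$, and the vanishing of its derivative is (4.1).

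By (2.1), the $N$th partial sum of the series differs from $\langle\dot y,h'(\hat\phi)g\rangle$ by at most

$$C\,\|\dot y-\dot y_N\|_{W'}\,(1+\rho)^{2k}\|g\|_W .$$

Here $\|\dot y-\dot y_N\|_{W'}\to0$ a.s. and in $L^4(\Omega)$, by (2.2) for $\tilde n$ and by dominated convergence for $h(u)$. Since $\rho$ has all moments, the Cauchy-Schwarz inequality completes the proof. ∎

**Remark 1.** The class $\mathcal L$ of [7] consists of elements of $H$ that solve an equation of the type (1.5). By Theorem 4.3, maximizing over $\mathcal L$ or over $H$ gives the same estimators.

**Remark 2.** The proof in [7] asserts coercivity for every continuous $y$, but in general a null set must be excluded. Take $d\ge3$, $h=\sin$, and $\phi\in C_0^\infty(D)$ with $\partial_1\phi\cdots\partial_d\phi\not\equiv0$. With $\dot y=\partial_1\cdots\partial_dy$, the functional $y\mapsto\langle\dot y,\sin\lambda\phi\rangle$ on $C(\bar D)$ has norm $\|\partial_1\cdots\partial_d\sin\lambda\phi\|_{L^1}$, which is of order $\lambda^d$ as $\lambda\to\infty$. By the uniform boundedness principle, some continuous $y$ has $\sup_{\lambda\ge1}\lambda^{-2}|\langle\dot y,\sin\lambda\phi\rangle|=\infty$. Since $\sin$ is odd, $\hat J_y$ is then unbounded above on the line $\mathbf R\phi$.

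## Appendix

**Proof of Lemma 4.1.** By absolute continuity we may assume that $\dot y=\xi$ is a white noise. It suffices to treat all $\phi\in K_R$ for a fixed integer $R\ge1$. For $v\in C(\bar D)$, put

$$F_v(\phi)=h(\phi+v)-h(\phi),\qquad S(v)=\sup_N\sup_{\phi\in K_R}|(\xi_N,F_v(\phi))| .$$

The function $S$ is jointly measurable in $(v,\xi)$. Almost surely, $(\xi_N,h(\phi))$ converges for all $\phi\in H$. On that event,

$$|\Phi(\phi+v)-\Phi(\phi)|\le S(v)+C_R\|v\|\qquad\text{for all }\phi\in K_R,\ \|v\|\le1 .$$

So it is enough to show that $\limsup_{\varepsilon\to0}E_\varepsilon e^{2S(u)}\le1$ for almost every $\xi$. This statement no longer involves the centre.

The derivative of $t\mapsto h(t+s)-h(t)$ is bounded by $|s|\sup|h''|$. Hence, for a constant $c>0$,

$$\|F_v(0)\|_2\le c\|v\|,\qquad\|F_v(\phi)-F_v(\psi)\|_2\le c\|v\|\,\|\phi-\psi\|_2 .$$

Set $M(v)=\exp\big(S(v)/(cR\|v\|)\big)$, with $M(0)=1$. By Lemma 2.2, the mean of $M(v)$ over $\xi$ is at most $C_0$, for every $v$.

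For $j\ge0$, let $A_j$ be the union of those balls $B_\varepsilon$ for which $\mu(B_\varepsilon)\le2^{-j}$. The balls are nested, so $\mu(A_j)\le2^{-j}$. By Fubini's theorem,

$$T=\sum_{j\ge0}\frac{2^j}{(j+1)^2}\int_{A_j}M\,d\mu$$

has mean at most $C_0\sum_j(j+1)^{-2}$. Thus $T<\infty$ for almost every $\xi$. Fix such a $\xi$.

Given $\varepsilon\le1$, choose $j$ with $2^{-j-1}<\mu(B_\varepsilon)\le2^{-j}$. Then $B_\varepsilon\subset A_j$, and $j+1\le C\varepsilon^{-p}$ by Lemma 2.1. Therefore

$$E_\varepsilon M(u)\le2^{j+1}\int_{A_j}M\,d\mu\le2(j+1)^2T\le CT\varepsilon^{-2p}.$$

On $B_\varepsilon$ we have $e^{2S}\le M^{2cR\varepsilon}$. Once $2cR\varepsilon\le1$, Jensen's inequality gives

$$E_\varepsilon e^{2S(u)}\le\big(CT\varepsilon^{-2p}\big)^{2cR\varepsilon}\longrightarrow1\qquad\text{as }\varepsilon\to0 .\qquad∎$$
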